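# A short proof of the e/(e − 1 + r_k/r_0) bound for the additive multislope ski-rental problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the additive multislope ski-rental problem, a player chooses among $k+1$ options with increasing buying costs and decreasing rental rates $r_0>\dots>r_k\ge 0$, and pays the difference of the buying costs for an upgrade. For continuous time and an oblivious adversary, Hu and Xu [*RAIRO-Theor. Inf. Appl.* **51** (2017) 91–98] gave a randomized algorithm with competitive ratio $\frac{\mathrm e}{\mathrm e-1+r_k/r_0}$. We give a short, self-contained proof of their theorem for the same algorithm. Apart from a chance of renting forever, the algorithm scales all offline switching times by one random factor. Its buying cost is the derivative of its rent with respect to that factor, so its expected cost comes from integrating an exact derivative. The proof needs no case distinction on the stopping time, no summation over the slopes and no reduction to two slopes.

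**Mathematics Subject Classification.** 68W27, 91A80.

**Keywords and phrases.** Online algorithms, multislope ski rental, randomized algorithms, competitive ratio, envelope theorem.

## 1. Introduction

Ski rental is the basic model of an online rent-or-buy decision. A skier who does not know the length of the season may keep paying rent, or may at any moment pay a fixed price and ski for free afterwards. In continuous time the best deterministic competitive ratio is $2$ [5]. Karlin *et al.* [4] showed that the best randomized ratio against an oblivious adversary is $\frac{\mathrm e}{\mathrm e-1}$. It is attained by buying at a fraction $x\in(0,1]$ of the break-even time, where $x$ has density $\mathrm e^x/(\mathrm e-1)$.

Lotker, Patt-Shamir and Rawitz [6] considered a purchase that only lowers the rental rate from $1$ to $a$, and found the optimal ratio $\frac{\mathrm e}{\mathrm e-1+a}$. For the additive problem with $k+1$ slopes, they obtained the bound $\frac{\mathrm e-r_k/r_0}{\mathrm e-1}$ in [7]. Hu and Xu [1] improved it to $\frac{\mathrm e}{\mathrm e-1+r_k/r_0}$. Their proof separates three ranges of the stopping time, integrates the probability of every slope in each range, and sums the results.

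The shortest route to this theorem that we can assemble from earlier work goes through the decomposition in [7]. One subtracts $r_k$ from all rates and splits the instance into $k$ classical instances. One then proves that both the offline and the online cost split accordingly, and applies the two-slope analysis of [4] to each part. Mixing the resulting algorithm with pure renting gives the bound of [1].

In this paper we prove the theorem of Hu and Xu without the decomposition or the two-slope analysis. We use the single function
$$G(x,t)=\min_{0\le i\le k}\,(b_ix+r_it),$$
where $b_i$ is the buying cost of slope $i$. An algorithm that multiplies the offline switching times by $x$ pays $G$ in rent and $\partial G/\partial x$ for purchases. Its total cost, weighted by $\mathrm e^x$, is therefore the derivative of $\mathrm e^xG$, and only the values at $x=0$ and $x=1$ matter.

Several ingredients are known. The algorithm with $x=1$ is the lower envelope algorithm of Irani, Shukla and Gupta [2]. Karlin, Kenyon and Randall [3] averaged one-parameter families of deterministic algorithms with weight $\mathrm e^x$, and a single random number already governs all transitions in [7]. Differentiating a minimum through its minimizer is the envelope theorem [9], of which we use only the evident piecewise linear case. The closest argument we know is due to Lu *et al.* [8, proof of Thm. 3.3], for online aggregation with delay. There the service cost is the derivative of the waiting cost, and the same integrating factor gives the ratio $\frac{\mathrm e}{\mathrm e-1}$. Our contribution is to recognize this structure in multislope ski rental through $G$, and to observe that the boundary value $G(0,t)=r_kt$ accounts exactly for the improvement in [1].

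## 2. Problem statement and preliminaries

We use the model and notation of [1, 7]. An instance has slopes $0,1,\dots,k$, where $k\ge1$, with buying costs $0=b_0<b_1<\dots<b_k$ and rental rates $r_0>r_1>\dots>r_k\ge0$. The lines $b_{j-1}+r_{j-1}t$ and $b_j+r_jt$ meet at
$$s_j=\frac{b_j-b_{j-1}}{r_{j-1}-r_j},\qquad j=1,\dots,k.$$
Put $s_0=0$ and $s_{k+1}=\infty$. As in [1, 7], every slope is assumed to be optimal for some duration, that is,
$$s_1\le s_2\le\dots\le s_k. \tag{2.1}$$
This loses nothing, since deleting the slopes that are never optimal changes neither the offline cost nor the first and last rates.

The cost of slope $j$ minus that of slope $j-1$ at time $t$ is $(r_{j-1}-r_j)(s_j-t)$. Hence the optimal offline cost is
$$C_{OPT}(t)=\min_{0\le j\le k}(b_j+r_jt)=b_i+r_it\qquad\text{for } s_i\le t<s_{i+1}. \tag{2.2}$$

An online algorithm starts in slope $0$ and only moves forward. It pays rent at rate $r_i$ while in slope $i$, and pays $b_j-b_i$ to move from slope $i$ to slope $j$. Thus an algorithm now in slope $i$ has spent exactly $b_i$ on purchases.

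A randomized algorithm is a probability distribution over deterministic ones. The adversary chooses the stopping time $t$ without seeing the random outcome. The *profile* of the algorithm is $p=(p_0,\dots,p_k)$, where $p_i(t)$ is the probability of being in slope $i$ at time $t$. By linearity of expectation, its expected cost is
$$C_p(t)=\sum_{i=0}^k r_i\int_0^t p_i(\tau)\,\mathrm d\tau+\sum_{i=0}^k b_ip_i(t).$$
Its competitive ratio is $R_k=\sup_{t>0}C_p(t)/C_{OPT}(t)$.

## 3. The randomized algorithm and its competitive ratio

We first state and prove the theorem, and then read off two earlier upper bounds. Throughout, let
$$a=\frac{r_k}{r_0},\qquad E=\mathrm e-1+a,\qquad F(u)=\frac{\mathrm e^{\min\{u,1\}}-1}{E}\quad(u\ge0).$$

**Theorem 3.1** (Hu and Xu [1]). *For every additive $(k+1)$-slope instance satisfying (2.1), the functions*
$$p_0(t)=1-F\Big(\frac t{s_1}\Big),\qquad p_j(t)=F\Big(\frac t{s_j}\Big)-F\Big(\frac t{s_{j+1}}\Big)\quad(1\le j<k),\qquad p_k(t)=F\Big(\frac t{s_k}\Big) \tag{3.1}$$
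*form the profile of a randomized online algorithm, and $C_p(t)=\frac{\mathrm e}{E}\,C_{OPT}(t)$ for every $t>0$. In particular,*
$$R_k=\frac{\mathrm e}{\mathrm e-1+r_k/r_0}.$$

Writing out the minimum in $F$ shows that (3.1) is exactly the profile of [1, Thm. 3.1]:
$$Ep_0(t)=\begin{cases}\mathrm e-\mathrm e^{t/s_1}+a,& t\le s_1,\\ a,& t\ge s_1,\end{cases}\qquad Ep_k(t)=\begin{cases}\mathrm e^{t/s_k}-1,& t\le s_k,\\ \mathrm e-1,& t\ge s_k,\end{cases}$$
$$Ep_j(t)=\begin{cases}\mathrm e^{t/s_j}-\mathrm e^{t/s_{j+1}},& t\le s_j,\\ \mathrm e-\mathrm e^{t/s_{j+1}},& s_j\le t\le s_{j+1},\\ 0,& t\ge s_{j+1},\end{cases}\qquad 1\le j<k.$$

*Proof.* For $0<x\le1$, let $A_x$ be the algorithm that enters slope $j$ at time $xs_j$. Let $A_\infty$ stay in slope $0$ forever. Draw $X$ with density $\mathrm e^x/E$ on $(0,1]$, put $X=\infty$ with the remaining probability $a/E$, and run $A_X$. For $j\ge1$, this algorithm has reached slope $j$ by time $t$ exactly when $X\le t/s_j$, which has probability $F(t/s_j)$. So its profile is (3.1).

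For $x,t\ge0$, let
$$G(x,t)=\min_{0\le j\le k}(b_jx+r_jt).$$
This function is continuous and piecewise linear, and $G(x,0)=0$. For $0<x\le 1$, algorithm $A_x$ is in slope $i$ when $xs_i\le t<xs_{i+1}$. In that region (2.2) gives $G(x,t)=x\,C_{OPT}(t/x)=b_ix+r_it$. Hence, except at the switching times $t=xs_j$,
$$\frac{\partial G}{\partial t}=r_i,\qquad \frac{\partial G}{\partial x}=b_i,$$
where $i$ is the current slope of $A_x$. By the first equation, $A_x$ has paid $G(x,t)$ in rent by time $t$. By the second, it has paid $\partial G/\partial x$ for purchases.

Now fix $t>0$. The total cost $C_x(t)$ of $A_x$ equals $G+\partial G/\partial x$ for all but finitely many $x$. Since $G(1,t)=C_{OPT}(t)$ and $G(0,t)=r_kt$, we get
$$\int_0^1\mathrm e^x\,C_x(t)\,\mathrm dx=\Big[\mathrm e^x\,G(x,t)\Big]_{x=0}^{x=1}=\mathrm e\,C_{OPT}(t)-r_kt. \tag{3.2}$$
Algorithm $A_\infty$ pays $r_0t$, and $ar_0=r_k$. Therefore
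$$C_p(t)=\frac{\mathrm e\,C_{OPT}(t)-r_kt}{E}+\frac aE\,r_0t=\frac{\mathrm e}{E}\,C_{OPT}(t).\qquad\square$$

**Corollary 3.2.** *Under the same assumptions, if $X$ has density $\mathrm e^x/(\mathrm e-1)$ on $(0,1]$, then the competitive ratio of $A_X$ is exactly $\frac{\mathrm e-r_k/r_0}{\mathrm e-1}$.*

*Proof.* By (3.2), the expected cost is $(\mathrm e\,C_{OPT}(t)-r_kt)/(\mathrm e-1)$. Moreover, $t/C_{OPT}(t)\ge1/r_0$, with equality for $0<t\le s_1$. $\square$

Corollary 3.2 recovers the bound of Lotker *et al.* [7] and shows where the two results differ. Identity (3.2) leaves a slack of $r_kt$. The algorithm of [7] does not use it, while that of [1] spends all of it on the chance of renting forever. For $r_k=0$ the two algorithms coincide and have ratio $\frac{\mathrm e}{\mathrm e-1}$.

**Corollary 3.3.** *Let $k=1$, $r_0=1$, $r_1=a$ and $b_1=1-a$, where $0\le a<1$. The algorithm that switches at the random time $X$ from the proof of Theorem 3.1 has competitive ratio $\frac{\mathrm e}{\mathrm e-1+a}$.*

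*Proof.* Apply Theorem 3.1, noting that $s_1=1$. $\square$

Thus the two-slope upper bounds of [4, 6] are consequences of the proof and are not used in it. It is shown in [6] that no randomized algorithm has a smaller ratio on the instance of Corollary 3.3. So Theorem 3.1 gives the best bound that depends only on $r_k/r_0$ and holds for all additive instances.

## 4. Conclusion

We have reproved the theorem of Hu and Xu for the additive multislope ski-rental problem, with the same profile and the exact cost at every stopping time. The rental rate and the buying cost of the scaled algorithm are the two partial derivatives of $G$, so the analysis reduces to the single integration (3.2). Its upper endpoint gives the numerator $\mathrm e$ of the competitive ratio. Its lower endpoint pays for the term $r_k/r_0$ in the denominator.
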